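\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\DeclareMathOperator{\T}{T}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\I}{I}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Bigo}{O}
\DeclareMathOperator{\Normal}{N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\numberwithin{equation}{section}
\begin{document}
\title{Recovering Structured Principal Components Without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}{\small
The sample size that PCA needs for the $i$-th eigenvector of a $p\times p$ covariance matrix is
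governed by the sum $\sum_{j\neq i}\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$. Eigenvectors are
often sought because their entries carry a pattern, such as a division of the variables into two
groups. We determine how much such a pattern helps, for every spectrum and every $i$, when the other
eigenvectors are uniformly random. For a vector of signs, a polynomial-time estimator removes the
$\sqrt p$ largest terms from the sum, up to logarithmic factors in their number. No low-degree
estimator removes more, even if it is given the spectral decomposition of the data. For a vector
with $s\geq\sqrt p$ nonzero entries the corresponding number is $p^{3/2}/s$. In particular, a sign
vector hidden among $p$ equally spaced eigenvalues requires about $p$ samples by exhaustive search,
$p^{3/2}$ by low-degree methods, and $p^2$ by PCA.}
\end{abstract}

\section{Introduction}

Let $X$ be an $n\times p$ data matrix with independent $\Normal(0,\Sigma)$ rows, where
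$\Sigma=\sum_j\lambda_ju_ju_j^{\T}$ and $\lambda_1\geq\dots\geq\lambda_p>0$. The columns may stand
for genes, words or assets. What makes an eigenvector $u_i$ worth estimating is usually a pattern in
its entries: it splits the variables into two groups, or it singles out a subset of them. Such a
vector need not be the leading one. It may lie in the long flat stretch of the scree plot, among many
directions of almost the same variance that carry no pattern. We ask how large $n$ must be before it
can be found there.

Principal component analysis (PCA) estimates $u_i$ by the eigenvector $\widehat u_i$ of
$\widehat\Sigma=X^{\T}X/n$ that belongs to the $i$-th largest eigenvalue $\widehat\lambda_i$. We
fix $i$ and put
\begin{equation*}
w_j:=\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}\in(0,\infty],\qquad(j=1,\dots,p).
\end{equation*}
For fixed $p$ and simple $\lambda_i$, Anderson \cite{anderson} showed that
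$n\sin^2\angle(\widehat u_i,u_i)$ has a limit law with mean $\sum_{j\neq i}w_j$. Hauser, Lember,
Matzinger \& Kangro \cite{hlmk} took up the question for intermediate eigenvalues in growing
dimension. Apart from accuracy and confidence parameters, their sample size is of order
\begin{equation}\label{old}
\max\Bigl(p,\ \frac{\lambda_i}{\min_{j\neq i}|\lambda_i-\lambda_j|}
\sum_{j\neq i}\frac{\lambda_j}{|\lambda_i-\lambda_j|}\Bigr).
\end{equation}
Dimension-free bounds of this kind were developed by Jirak \& Wahl \cite{jw}, and two-sided bounds
for the leading eigenvector are given in \cite{dlh}. Wahl's lower bounds \cite{wahl} show that the
neighbouring gaps must enter if nothing is known about the eigenvectors. For $p$ equally spaced
eigenvalues in $[1,2]$ they force $n$ to be at least of order $p^2$.

Two lines of work do exploit patterns. The first is sparse PCA \cite{jl,vl,br,dkwb}, including its
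recent extensions beyond the spiked model \cite{kstz}. It treats leading directions, which stand out
by their variance. So does the replica analysis in \cite{mv}, which combines a prior with all the
sample eigenvectors. The second line looks for a structured vector in a \emph{given} subspace.
Rotating within a group of components with nearly equal eigenvalues is an old proposal
\cite{jolliffe}, and varimax rotation of a leading subspace is analysed in \cite{rz}. For a random
subspace, Hopkins, Schramm, Shi \& Steurer \cite{hsss} gave a spectral algorithm, and Mao \& Wein
\cite{mw} showed that a variant finds a vector with $s$ nonzero entries up to dimension about
$p^{3/2}/s$, with a matching low-degree bound for detection. These results do not tell us how many
samples are needed when neither the vector nor a subspace around it is separated from the rest of
the spectrum.

We study the following model. The eigenvalues are arbitrary and may be repeated. Under $\Prob_v$ the
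$i$-th eigenvector is a given unit vector $v$, and the others form a uniformly random orthonormal
basis of $v^\perp$. Our main examples are the sets $\V_s$ of vectors with exactly $s$ nonzero
entries, each equal to $\pm s^{-1/2}$. Thus $\V_p$ consists of the normalized sign vectors. The
answer is expressed through a trimmed version of Anderson's sum. For $L\geq1$ let
\begin{equation}\label{trim}
S(L):=\min_{|J|\leq L}\sum_{j\notin J}w_j,\qquad
r:=\sum_{j=1}^p\min\Bigl(1,\frac{\lambda_j}{\lambda_i}\Bigr),\qquad N(L):=r+S(L).
\end{equation}
Since $w_i=\infty$, Anderson's sum is $S(1)$. The effective rank $r$ involves no gaps. Throughout,
$C$ and $c$ denote large and small positive universal constants, which may change between
occurrences, and we assume $p\geq C$.

Call a set $W$ of consecutive indices in $\{1,\dots,\min(n,p)\}$ a \emph{window}, and define
\begin{equation}\label{MW}
\Pi_W:=\sum_{m\in W}\widehat u_m\widehat u_m^{\T},\qquad
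M_W:=\Pi_W\,\Diag\bigl(p\,(\Pi_W)_{jj}-|W|-2\bigr)\,\Pi_W.
\end{equation}
Up to scaling, $M_W$ is the matrix of \cite{hsss,mw} for the range of $\Pi_W$. Among all windows of
length at most $\ell$, select one with the largest operator norm $\|M_W\|$, and let
$\widehat v_\ell$ be a unit eigenvector of this $M_W$ for an eigenvalue of largest modulus. The
estimator runs in polynomial time and uses neither $i$ nor the population spectrum.

\begin{theorem}\label{upper}
Let $v$ be a unit vector with excess kurtosis $\kappa:=p\|v\|_4^4-3\neq0$, and let
$K:=p\|v\|_\infty^2$. If $C\log^3p\leq\ell\leq p/2$, then with $\Prob_v$-probability at least
$1-p^{-10}$,
\begin{equation}\label{upperbound}
\sin^2\angle(\widehat v_\ell,v)\leq C\,\frac{N(c\ell)+\log^3p}{n}
+C\,\frac{(\ell+K\sqrt\ell)\log^2p}{|\kappa|\sqrt p}.
\end{equation}
\end{theorem}

Let $v\in\V_s$ with $s=p$ or $\sqrt p\leq s\leq p/4$. Then $K=p/s$ and $|\kappa|\geq K/4$. Put
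\begin{equation*}
L_*:=p^{3/2}/s.
\end{equation*}
The last term of \eqref{upperbound} tends to zero for $\ell=L_*/\log^5p$. Hence about $L_*$ of the
nearest eigenvalues cease to matter, however close they are to $\lambda_i$.

Our second result shows that this number cannot be improved within a large class of methods. We say
that a statistic has \emph{degree at most $D$} if each of its entries is a polynomial of degree at
most $D$ in $X$ whose coefficients are arbitrary measurable functions of $XX^{\T}$. The coefficients
may also depend on $i$, $s$ and the population spectrum. This enlarges the class of low-degree
estimators of \cite{sw} so that spectral computations are free. Every $\widehat u_m$ with
$\widehat\lambda_m>0$ has degree one, every matrix function of $\widehat\Sigma$ has degree two, and
$M_W$ has degree six. To remove the sign ambiguity we estimate $vv^{\T}$ in the Frobenius norm, so
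that the estimate $0$ has risk $1$.

\begin{theorem}\label{lower}
Let $\sqrt p\leq s\leq p$, let $v$ be uniform on $\V_s$, and draw $X$ from $\Prob_v$.
\begin{itemize}
\item[(a)] Let $D\geq1$ and $L\geq CD^{10}L_*\log^3p$. If $n+r\leq c\,S(L)$, then every
matrix-valued statistic $F$ of degree at most $D$ satisfies
\begin{equation*}
\E\|F-vv^{\T}\|_F^2\geq1-CD^2L_*\log^3p/L.
\end{equation*}
\item[(b)] Let $s=p$ or $s\leq p/4$. If $p\to\infty$ and
$\bigl(N(L_*/\log^{10}p)+\log^3p\bigr)/n\to0$, then some statistic $F$ of degree $\Bigo(\log p)$
satisfies $\E\|F-vv^{\T}\|_F^2\to0$.
\end{itemize}
\end{theorem}

The same function $N$ describes the two extreme classes of methods. A unit vector estimator is
\emph{equivariant} if $\widehat v(XR^{\T})=\pm R\,\widehat v(X)$ for all orthogonal $R$. PCA is
equivariant, even when the index of the sample eigenvector is chosen from the sample eigenvalues.

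\begin{theorem}\label{extremes}
\begin{itemize}
\item[(a)] If $n+r\leq c\,S(L)$, then every equivariant estimator satisfies
$\E\langle\widehat v,v\rangle^2\leq C\log^3p/L$ under every $\Prob_v$.
\item[(b)] Let $v\in\V_s$. Let $\widetilde v$ minimize $\|(\I-\Pi_W)u\|$ over all $u\in\V_s$ and all
windows of length at most $p/2$. With $\Prob_v$-probability at least $1-p^{-10}$,
\begin{equation*}
\sin^2\angle(\widetilde v,v)\leq C\bigl(N(cp)+\log^3p\bigr)/n.
\end{equation*}
\item[(c)] Let $v$ be uniform on $\V_p$. If $n\leq c\min\bigl(r,\,p/\log(p\lambda_1/\lambda_p)\bigr)$,
then every unit vector estimator satisfies $\Prob[\,|\langle\widehat v,v\rangle|\geq1/2\,]\leq1/10$.
\end{itemize}
\end{theorem}

The hypothesis of Theorem \ref{lower}(a) asks that $S(L)$ dominate $r$. If it does not, then $N(L)$
is of order $r$ and Theorem \ref{extremes}(c) takes over. Hence, for sign vectors and every spectrum
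with $\lambda_1/\lambda_p$ polynomial in $p$, the low-degree sample size is $N(\sqrt p)$, up to
logarithmic factors in the argument and in the value.

The scope of these results has two limits. Theorem \ref{lower} is unconditional, but it does not
cover all polynomial-time algorithms. Lattice reduction beats low-degree bounds when a discrete vector
is observed essentially without noise \cite{zswb}, and other exceptions are known \cite{cl}. Also, our
model contains one structured eigenvector, and we make no claim about many at once.

\begin{example}
We ignore logarithmic factors and first take $v\in\V_p$.

If $\lambda_j=2-j/p$, then $r$ is of order $p$, and $S(L)$ is of order $p^2/L$ for $L\leq p/2$.

The scree plot proposed in \cite{hlmk} has a bounded number of eigenvalues of order $p$, then
$k=p^{1-\beta}$ equally spaced ones, say in $[p^\beta,2p^\beta]$, and the rest of order one, where
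$0<\beta<1$. For $i$ in the middle group, $r$ is of order $k$. Within that group $w_j$ is of order
$k^2/(i-j)^2$, and the other groups contribute $\Bigo(k)$. So $N(L)$ is of order $k+k^2/L$.

If $\lambda_j=j^{-\gamma}$ for fixed $\gamma>1$, the same calculation applies with $i$ in place of
$k$. The necessary and sufficient sample sizes are therefore as follows, where sufficiency for PCA
is known from \cite{hlmk,jw}.
\begin{center}\upshape
\begin{tabular}{l|ccc}
spectrum&PCA&low degree, and $\widehat v_\ell$&all estimators\\ \hline
equally spaced&$p^2$&$p^{3/2}$&$p$\\
scree plot of \cite{hlmk}&$k^2$&$k+k^2/\sqrt p$&$k$\\
polynomial decay&$i^2$&$i+i^2/\sqrt p$&$i$
\end{tabular}
\end{center}
In the second row with $\beta\geq1/2$, a polynomial-time method thus needs only the square root of
the sample size of PCA, and no method can do better. In the first row with $v\in\V_s$ and
$p^{0.51}\leq s\leq p/4$, the low-degree threshold is $s\sqrt p$. This remains so when $\lambda_i$
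is the average eigenvalue, in which case $v$ has no excess variance at all.
\end{example}

\section{Outline of the Proof}

Write $o_m:=\langle\widehat u_m,v\rangle$ for the coordinates of $v$ along the sample eigenvectors.
PCA succeeds when $o_i^2$ is close to one. With fewer samples, the mass of $o$ spreads over several
coordinates. The central fact is that, for every spectrum, it spreads over about $L$ coordinates when
$n$ is about $N(L)$. The next two lemmas make this precise. They hold for any fixed population
eigenvectors, with $v=u_i$.

\begin{lemma}\label{window}
Let $L\geq\log^3p$ and $\eps:=(N(L)+\log^3p)/n$. With probability at least $1-p^{-11}$ there is a
window $W$ with $|W|\leq CL$ and $\sum_{m\in W}o_m^2\geq1-C\eps$.
\end{lemma}

\begin{lemma}\label{spread}
Suppose that all eigenvalues lie in $[\lambda_i/2,2\lambda_i]$ and that $16p\leq n\leq S(L)/200$.
For $B\geq4$, with probability at least $1-4p^3e^{-B/8}$,
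\begin{equation*}
\max_m o_m^2\leq CB\log^2p/L.
\end{equation*}
\end{lemma}

The restrictions on the spectrum and on $p$ in Lemma \ref{spread} will be removed by conditioning on
the data in the remaining eigendirections. Spreading of this type is known for deformed Wigner
matrices whose spectrum is regular \cite{vsw,benigni}. Our proof uses the leave-one-out identities
familiar from local laws \cite{ky}. We do not solve the self-consistent equation of those laws, and
so we need no assumption that would make it stable.

The next lemma shows that $M_W$ sees $v$ exactly to the extent that the window captures it. Put
$\alpha_W:=\|\Pi_Wv\|^2$, which lies in $(0,1)$ almost surely when $|W|<p$, and
$v_W:=\Pi_Wv/\sqrt{\alpha_W}$.

\begin{lemma}\label{kurtosis}
Fix a window $W$ with $|W|\leq\ell\leq p/2$, and let $t\geq\log p$. With $\Prob_v$-probability at
least $1-e^{-t}$,
\begin{equation*}
\bigl\|M_W-\alpha_W^2\,\kappa\,v_Wv_W^{\T}\bigr\|\leq Ct^2(\ell+K\sqrt\ell)/\sqrt p.
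\end{equation*}
\end{lemma}

For a subspace that contains $v$, an estimate of this type is due to \cite{hsss,mw}. We give a
different proof that covers every value of $\alpha_W$.

\begin{example}
Let $\lambda_i=\lambda_{i+1}$ be a double eigenvalue. However large $n$ is, $\widehat u_i$ and
$\widehat u_{i+1}$ only approximate a random basis of the plane spanned by $v$ and $u_{i+1}$, and
\eqref{old} is infinite. But the entries of $u_{i+1}$ look Gaussian, so the vector
$v\cos\phi+u_{i+1}\sin\phi$ has excess kurtosis close to $\kappa\cos^4\phi$. This identifies $\pm v$
within the plane. It also explains the factor $\alpha_W^2$ in Lemma \ref{kurtosis}.
\end{example}

Lemmas \ref{window} and \ref{kurtosis} give the upper bounds. For the lower bound, observe that the
matrix of sample eigenvectors is uniformly distributed subject to the single constraint that it maps
$o$ to $v$. We expand this constraint in spherical harmonics. The squared norm of the term of degree
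$d$ splits into a factor depending on the law of $v$ and a factor depending on the law of $o$, in
analogy with the Hermite formula of \cite[Lemma 6.4]{mw}. The first factor is at most about
$L_*^{d/2}$. By Lemma \ref{spread} the second is at most about $L^{-d/2}$. So for $L\gg L_*$
polynomials of low degree cannot detect the constraint. Hypercontractivity on the orthogonal group
then turns this into a bound for estimation.

\section{Technical Details}

All statements are invariant under scaling, so we take $\lambda_i=1$. Write $X=YU^{\T}$, where $U$
has columns $u_j$ and $Y$ has columns $\sqrt{\lambda_j}z_j$. The $z_j$ are independent standard
Gaussian vectors in $\mathbb R^n$, independent of $U$. Let
\begin{equation*}
\Gamma:=\frac1nXX^{\T}=\frac1n\sum_j\lambda_jz_jz_j^{\T},\qquad
\Gamma_j:=\Gamma-\frac1n\lambda_jz_jz_j^{\T}.
\end{equation*}
The positive eigenvalues of $\Gamma$ are the positive $\widehat\lambda_m$, and they are almost surely
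simple. Choose unit eigenvectors $y_m$ as measurable functions of $\Gamma$. Then we may take
$\widehat u_m=X^{\T}y_m/(n\widehat\lambda_m)^{1/2}$, so that
$o_m=\langle z_i,y_m\rangle/(n\widehat\lambda_m)^{1/2}$.

Let $\nu$ be the counting measure of the $n$ eigenvalues of $\Gamma$. Define measures $\nu_j$ and a
probability measure $\mu$ by $\nu_j(I):=\|1_I(\Gamma_j)z_j\|^2$ and
$\mu(I):=\|1_I(\widehat\Sigma)v\|^2$. For $\zeta=x+\eta\sqrt{-1}$ with $x,\eta>0$, put
\begin{gather*}
a:=\frac1n\int\frac{d\nu(t)}{|\zeta-t|^2},\qquad b:=\frac1n\int\frac{t\,d\nu(t)}{|\zeta-t|^2},\\
\sigma_j:=\frac1n\int\frac{d\nu_j(t)}{\zeta-t},\qquad\delta:=1-\sigma_i,\qquad
g:=\int\frac{d\mu(t)}{\zeta-t}.
\end{gather*}
Define $a_j,b_j$ like $a,b$, with $\nu_j$ in place of $\nu$. Then $\im\sigma_j=-\eta a_j$ and
$\im(\zeta\sigma_j)=-\eta b_j$. With $Q=(\zeta-\Gamma)^{-1}$, the Sherman--Morrison formula gives
$Qz_j=(\zeta-\Gamma_j)^{-1}z_j/(1-\lambda_j\sigma_j)$. Since $nb=\tr(Q\Gamma Q^*)$, it follows that
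\begin{equation}\label{id1}
\|Qz_j\|^2=\frac{na_j}{|1-\lambda_j\sigma_j|^2},\qquad
nb=\sum_j\frac{\lambda_ja_j}{|1-\lambda_j\sigma_j|^2}.
\end{equation}
From $(\zeta-\widehat\Sigma)^{-1}=\zeta^{-1}(\I+X^{\T}QX/n)$ and $Xv=z_i$ we also obtain
\begin{equation}\label{id2}
1/g=\zeta\delta,\qquad\im(1/g)=\eta(1+b_i).
\end{equation}
Lemmas \ref{window} and \ref{spread} both rest on the following estimate.

\begin{lemma}\label{key}
Let $B\geq4$ and $H:=C_0B\log^2p$, where $C_0$ is a large universal constant. With probability at
least $1-2p^3e^{-B/8}$, all $\zeta$ with $n\eta^2a\geq H$ satisfy
\begin{equation*}
a_i\leq\frac32a,\qquad b_i\leq\frac54b+\frac{2B|\zeta|}{n\eta^2},\qquad
\frac29\Theta\leq\frac{nb}{a}\leq6\Theta,
\end{equation*}
where $\Theta:=\sum_j\lambda_j/|1-\lambda_j+\lambda_j\delta|^2$.
\end{lemma}

\begin{proof}
Let $I$ be an interval, possibly a point. Given $\Gamma_j$, the variable $\nu_j(I)$ is $\chi^2_k$,
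where $k$ counts the eigenvalues of $\Gamma_j$ in $I$. Interlacing gives $|k-\nu(I)|\leq1$. As
$\Gamma_j$ has at most $p$ distinct eigenvalues, only $p^2$ intervals matter for each $j$. Use the
bound $\Prob[|\chi^2_k-k|>2\sqrt{kt}+2t]\leq2e^{-t}$ of \cite{lm} with $t=B/8$. With the stated
probability,
\begin{equation}\label{count}
|\nu_j(I)-\nu(I)|\leq\sqrt{B\nu(I)}+B\qquad\text{for all $j$ and all intervals $I$.}
\end{equation}
The rest of the proof is deterministic.

Call a bounded function $\psi\geq0$ on $[0,\infty)$ unimodal if the sets $\{\psi>u\}$ are intervals.
Integrating \eqref{count} over these sets and using the Cauchy--Schwarz inequality,
\begin{equation}\label{layer}
\Bigl|\int\psi\,d(\nu_j-\nu)\Bigr|\leq\int_0^{\|\psi\|_\infty}\bigl(\sqrt{B\nu(\psi>u)}+B\bigr)du
\leq\frac14\int\psi\,d\nu+2B\|\psi\|_\infty.
\end{equation}
The functions $|\zeta-t|^{-2}$ and $t|\zeta-t|^{-2}$ are unimodal, with suprema at most $\eta^{-2}$
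and $|\zeta|\eta^{-2}$. This gives the bound on $b_i$. Since $n\eta^2a\geq8B$, it also gives
$a/2\leq a_j\leq3a/2$ for all $j$.

Next, $1/(\zeta-t)=\psi_1-\psi_2-\sqrt{-1}\,\psi_3$, where each $\psi\in\{\psi_1,\psi_2,\psi_3\}$ is
unimodal and satisfies $\psi(t)\leq|\zeta-t|^{-1}\leq1/\eta$. Note that $B/\eta\leq\sqrt{Bna}$. By
\eqref{count}, the point $t=0$ contributes at most $2\sqrt{Bna}$ to $|\int\psi\,d(\nu_j-\nu)|$. On
$t>0$ the set $\{\psi>u\}$ has $\nu$-measure at most $\min(p,na/u^2)$. By the first inequality of
\eqref{layer}, this part contributes at most
\begin{equation*}
\sqrt B\int_0^{1/\eta}\min\bigl(\sqrt p,\sqrt{na}/u\bigr)du+B/\eta\leq\sqrt{Bna}\,(2+\log p).
\end{equation*}
Comparing both $\nu_j$ and $\nu_i$ with $\nu$, we conclude that
\begin{equation*}
|\sigma_j-\sigma_i|\leq C\log p\,\sqrt{Ba/n}\leq C\log p\,\sqrt{B/H}\;\eta a\leq\eta a/4
\leq|\im\sigma_i|/2.
\end{equation*}
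Since $|1-\lambda_j\sigma_i|\geq\lambda_j|\im\sigma_i|$, the ratio
$|1-\lambda_j\sigma_j|/|1-\lambda_j\sigma_i|$ lies in $[1/2,3/2]$. Insert this and the bounds on
$a_j$ into \eqref{id1}.
\end{proof}

\begin{proof} {\bf (Lemma \ref{window})}
We may assume that $\eps$ is smaller than any given universal constant, as the claim is otherwise
empty. Take a set $J$ attaining $S(L)$ and remove from it all $j$ with $\lambda_j<1/2$. These satisfy
$w_j\leq4\lambda_j$. Afterwards $|J|\leq\min(L,2r)$ and $\sum_{j\notin J}w_j\leq4n\eps$. Put
\begin{equation*}
L':=\max(|J|,\log^3p)\leq L,\qquad\eta^2:=\frac{L'}{2n\eps}\leq1.
\end{equation*}

We first locate $\mu$ roughly, by rescaling the data as in \cite{hlmk}. Koltchinskii \& Lounici
\cite[Corollary 2]{kl} proved the following for Gaussian data with covariance $\Sigma'$ and $t\geq1$.
With probability at least $1-e^{-t}$ we have
$\|\widehat\Sigma'-\Sigma'\|\leq C\|\Sigma'\|(\sqrt\rho+\rho)$, where
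$\rho=(\tr\Sigma'/\|\Sigma'\|+t)/n$. The matrix $\Sigma'=\Sigma(\Sigma+\I)^{-1}$ has norm in
$[1/2,1]$ and trace at most $r$. So with probability at least $1-p^{-13}$,
\begin{equation*}
\bigl\|(\Sigma+\I)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+\I)^{-1/2}\bigr\|\leq C\sqrt\eps\leq1/2.
\end{equation*}
We work on this event and on that of Lemma \ref{key} with $B=128\log p$. Then
$\frac12(\Sigma+\I)\preceq\widehat\Sigma+\I\preceq\frac32(\Sigma+\I)$. Hence
$\widehat\lambda_i\leq2$, and
\begin{equation*}
\int\frac{(t-1)^2}{t+1}\,d\mu(t)
=\bigl\|(\widehat\Sigma+\I)^{-1/2}(\widehat\Sigma-\Sigma)v\bigr\|^2\leq C\eps.
\end{equation*}
Thus $\mu([3/4,5/4])\geq1-C\eps$.

We claim that $\re g=0$ for some $x\in[1/4,2]$. Let $\phi$ be the tent function of height one on
$[3/2,2]$. Then $\int\phi(x)\re g\,dx=\int h\,d\mu$, where
\begin{equation*}
h(t)=\int_0^\infty\bigl(\phi(t+u)-\phi(t-u)\bigr)\frac{u\,du}{u^2+\eta^2}.
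\end{equation*}
We have $|h|\leq C$ because $\phi$ is Lipschitz and integrable, and $h\geq c$ on $[3/4,5/4]$ because
$\eta\leq1$. So $\re g$ is positive somewhere in $[3/2,2]$. In the same way it is negative somewhere
in $[1/4,1/2]$, and the claim follows by continuity. Fix such an $x$, and note that $|\zeta|\leq3$.

Since $\widehat\lambda_i\leq2$ and $i\leq r\leq n/2$, at least half of the eigenvalues of $\Gamma$
lie in $[0,2]$. Hence $a\geq1/10$ and $n\eta^2a\geq L'/(20\eps)\geq H$, so Lemma \ref{key} applies at
$\zeta$. Splitting the eigenvalues at $1/8$ also gives $a\leq64+8b$.

By \eqref{id2} we have $\delta=\sqrt{-1}\,\eta(1+b_i)/\zeta$. Therefore $|\delta|\geq\eta/3$ and
$\im\delta=|\delta|x/|\zeta|\geq|\delta|/5$. Because $\delta$ makes this angle with the real axis,
\begin{equation*}
|1-\lambda_j+\lambda_j\delta|\geq\tfrac15\max\bigl(|1-\lambda_j|,\lambda_j|\delta|\bigr).
\end{equation*}
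Using the first bound outside $J$ and the second inside $J$,
\begin{equation*}
\Theta\leq25\Bigl(\sum_{j\notin J}w_j+\frac{18|J|}{\eta^2}\Bigr)\leq1000\,n\eps.
\end{equation*}
Lemma \ref{key} now yields $b\leq C\eps(64+8b)$. Hence $b\leq C\eps$, and then $b_i\leq C\eps$, since
$B/(n\eta^2)=2B\eps/L'$. Consequently
\begin{equation*}
\int\frac{\eta^2}{|\zeta-t|^2}\,d\mu(t)=-\eta\im g=\frac1{1+b_i}\geq1-C\eps.
\end{equation*}
The integrand is at most $1$, and at most $64/65$ outside $I=[x-\eta/8,x+\eta/8]$. So
$\mu(I)\geq1-C\eps$. Finally $I\subset[1/8,\infty)$, so each eigenvalue in $I$ contributes at least
$1/(16\eta^2)$ to $nb$. This gives $\nu(I)\leq16n\eta^2b\leq CL'$. Take
$W=\{m:\widehat\lambda_m\in I\}$.
\end{proof}

\begin{proof} {\bf (Lemma \ref{spread})}
We may assume $L\geq H$. As $S(L)>0$, we have $p>L$, and so $n>16H$. The singular values of an
$n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$ with probability at least
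$1-2e^{-t^2/2}$ \cite[Theorem II.13]{ds}. Take $t=\sqrt n/4$. Then all positive $\widehat\lambda_m$
lie in $[1/8,9/2]$, except with probability $2e^{-n/32}\leq2e^{-B/8}$. We work on this event and on
that of Lemma \ref{key}.

Fix $m$ and let $x=\widehat\lambda_m$. As $\eta$ runs from $0$ to $\infty$, the quantity $n\eta^2a$
increases continuously from $1$ to $n$. Choose $\eta$ with $n\eta^2a=H$. By \eqref{id1},
\begin{equation}\label{om}
n\widehat\lambda_mo_m^2=\langle z_i,y_m\rangle^2\leq\eta^2\|Qz_i\|^2\leq\frac{3H}{2|\delta|^2}.
\end{equation}
The ratio $b/a$ is a weighted mean of eigenvalues of $\Gamma$, so $b/a\leq9/2$ and $\Theta\leq21n$.
On the other hand $|1-\lambda_j+\lambda_j\delta|\leq2\max(|1-\lambda_j|,\lambda_j|\delta|)$, which
gives
\begin{equation*}
8\Theta\geq\sum_j\min\bigl(w_j,|\delta|^{-2}\bigr)\geq\min\bigl(S(L),L|\delta|^{-2}\bigr).
\end{equation*}
For the last step, distinguish whether or not more than $L$ of the $w_j$ exceed $|\delta|^{-2}$.
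Since $S(L)\geq200n>168n$, we obtain $|\delta|^{-2}\leq168n/L$. Insert this into \eqref{om}.
\end{proof}

We need two facts about Haar measure. With the Frobenius metric, $\mathrm{SO}(p)$ has Ricci curvature
$(p-2)/4$ \cite{meckes}. The first fact is a consequence of this due to Huang \& Tropp
\cite[Theorem 2.7 and Section 2.7.2]{ht}. Let $f$ be a smooth map from $\mathrm{SO}(p)$ to the
symmetric $m\times m$ matrices. Suppose that $\sum_A(\partial_Af)^2\preceq\omega^2\I$ everywhere,
where $A$ runs through an orthonormal basis of the Lie algebra. Then
\begin{equation}\label{HT}
\Prob\bigl[\|f-\E f\|\geq2\omega t/\sqrt{p-2}\bigr]\leq6me^{-t}.
\end{equation}
The second fact is that a polynomial $f$ of degree at most $d\leq p-2$ on $\mathrm O(p)$ satisfies
\begin{equation}\label{hyper}
\|f\|_q\leq\sqrt2\,(q-1)^{2d}\,\|f\|_2,\qquad(q\geq2).
\end{equation}
Indeed, by the theorems of Bakry--\'Emery and Gross \cite[Chapter 5]{bgl}, the heat semigroup of
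$\mathrm{SO}(p)$ contracts $L^2$ into $L^q$ at time $2\log(q-1)/(p-2)$. The negative Laplacian
preserves the polynomials of degree at most $d$. Its eigenvalues there are those of the Casimir
operator on tensors of order at most $d$, so they are at most $d(d+p-2)/2\leq d(p-2)$. This proves
\eqref{hyper} without the factor $\sqrt2$ on each of the two components of $\mathrm O(p)$, and hence
\eqref{hyper} itself.

\begin{proof} {\bf (Lemma \ref{kurtosis})}
The law of $\Pi_W$ is invariant under the group $\mathrm{SO}(p-1)$ of rotations that fix $v$. It
therefore suffices to treat $\Pi=R\Pi_0R^{\T}$, where $\Pi_0$ is a fixed projector of rank $m=|W|$
and $R$ is uniform in that group. Write $\alpha=\alpha_W$ and
$v_W=\sqrt\alpha\,v+\sqrt{1-\alpha}\,e_1$. Complete $v_W$ to an orthonormal basis
$T=(v_W,e_2,\dots,e_m)$ of the range of $\Pi$ that rotates with $R$. Then $e_1,\dots,e_m$ is a
uniform orthonormal frame in $v^\perp$. In this basis $M_W$ is the matrix $M=T^{\T}\Diag(\xi)T$,
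where $\xi_j=p\Pi_{jj}-m-2$.

We first compute $\E M$. It is diagonal, because the signs of $e_2,\dots,e_m$ can be flipped. For
distinct frame vectors $e,e'$, with entries $e(j),e'(j)$, the moments of the sphere give
\begin{gather*}
\E\sum_je(j)^2e'(j)^2=\frac13\E\sum_je(j)^4=\frac{\sum_j(1-v_j^2)^2}{p^2-1},\\
\E\sum_jv_j^2e(j)^2=\frac{1-\|v\|_4^4}{p-1}.
\end{gather*}
Both quantities equal $(1+\Bigo(K/p))/p$. Up to errors $\Bigo(Km/p)$, the first diagonal entry of
$\E M$ is therefore
\begin{equation*}
\alpha^2(\kappa+3)+6\alpha(1-\alpha)+3(1-\alpha)^2+(m-1)-(m+2)=\alpha^2\kappa,
\end{equation*}
and each of the others is $3+(m-1)-(m+2)=0$. These errors are within the claimed bound.

For the fluctuations we truncate. The sum $\sum_{l\geq2}e_l(j)^2$ is $1-v_j^2$ times the squared norm
of $m-1$ coordinates of a uniform unit vector in $\mathbb R^{p-1}$. Also
$pv_W(j)^2\leq2K+2pe_1(j)^2$. The $\chi^2$ bounds used above show that
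\begin{equation*}
\max_j|\xi_j|\leq\theta:=Ct(K+\sqrt m)
\end{equation*}
with probability at least $1-e^{-3t}$. Let $\chi$ be smooth with $0\leq\chi'\leq1$, with $\chi(x)=x$
for $|x|\leq\theta$, and with $\chi'(x)=0$ for $|x|\geq2\theta$. Put $\Xi=\Diag(\chi(\xi_j))$ and
$f=T^{\T}\Xi T$. Then $f=M$ with probability at least $1-e^{-3t}$, and
$\|\E f-\E M\|\leq pe^{-3t}$.

Let $\rho_j\in\mathbb R^m$ be the $j$-th row of $T$. Then $\sum_j\rho_j\rho_j^{\T}=\I$ and
$\|\rho_j\|^2=\Pi_{jj}=\sum_l\Pi_{jl}^2$. The derivative of $f$ along $T\mapsto e^{uA}T$ is
\begin{equation*}
\partial_Af=T^{\T}(A^{\T}\Xi+\Xi A)T+2p\sum_j\chi'(\xi_j)(A\Pi)_{jj}\,\rho_j\rho_j^{\T}.
\end{equation*}
The right-hand side is symmetric and linear in $A$ for all $p\times p$ matrices $A$. So the sum of
its squares only grows if we extend the basis of the Lie algebra to an orthonormal basis of all
matrices, and that sum may be computed in the basis of matrix units. The unit in position $(j,l)$
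gives
\begin{equation*}
\chi(\xi_j)(\rho_j\rho_l^{\T}+\rho_l\rho_j^{\T})+2p\chi'(\xi_j)\Pi_{jl}\,\rho_j\rho_j^{\T}.
\end{equation*}
The squares of the first terms sum to at most $16m\theta^2\I$. The squares of the second terms sum to
$4\sum_j\chi'(\xi_j)^2(p\Pi_{jj})^2\rho_j\rho_j^{\T}\preceq4(m+2+2\theta)^2\I$. Hence \eqref{HT}
applies on $\mathrm{SO}(p-1)$ with $\omega=C\sqrt m\,\theta$. Using it with $3t$ in place of $t$
finishes the proof.
\end{proof}

The three theorems can now be proved in turn.

\begin{proof} {\bf (Theorem \ref{upper})}
Apply Lemma \ref{window} with $L=c\ell$, and Lemma \ref{kurtosis} with $t=13\log p$ to each of the at
most $p^2$ windows. Let $\Delta$ be the bound of Lemma \ref{kurtosis} divided by $|\kappa|$. We may
assume that $\eps$ and $\Delta$ are small. Every window of length at most $\ell$ satisfies
$\bigl|\,\|M_W\|/|\kappa|-\alpha_W^2\bigr|\leq\Delta$, and one of them has $\alpha_W\geq1-C\eps$. So
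the selected window has $\alpha_W^2\geq1-C\eps-2\Delta$, and therefore
$\sin^2\angle(v_W,v)=1-\alpha_W\leq C\eps+2\Delta$. Projecting the eigenvector equation of
$\widehat v_\ell$ onto $v_W^\perp$ gives
$\sin\angle(\widehat v_\ell,v_W)\leq\Delta|\kappa|/\|M_W\|\leq2\Delta$. These two bounds imply
\eqref{upperbound}.
\end{proof}

\begin{proof} {\bf (Theorem \ref{lower}(a))}
The hypotheses force $L<p$, and in particular $4D\leq p$.

\emph{Step 1: conditioning.} Let $J=\{j:1/2\leq\lambda_j\leq2\}$ and $k=|J|\leq2r$. A statistic of a
subsample is a statistic of the same degree of the whole sample. So we may replace $n$ by
$\max(n,16k)$, which is at most $32(n+r)$. Since $\sum_{j\notin J}w_j\leq4r$, the trimmed sum of the
model restricted to $J$ is at least $S(L)-4r$. If $c$ is small, Lemma \ref{spread} therefore applies
to the $k$-dimensional data $Y_J$ formed by the columns of $Y$ in $J$.

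Write its singular value decomposition as $Y_J=AO^{\T}$. Here $A$ is a function of $Y_JY_J^{\T}$ with
orthogonal columns, and $O$ is an orthogonal matrix indexed by $J\times J$. Extend $O$ by the
identity outside $J$, and put $\widetilde Y=YO$ and $V=UO$. From now on $o$ denotes the $i$-th row of
$O$, which is the vector bounded by Lemma \ref{spread} for the data $Y_J$. Then
\begin{equation}\label{rep}
X=\widetilde YV^{\T},\qquad XX^{\T}=\widetilde Y\widetilde Y^{\T},\qquad Vo=v.
\end{equation}
Given $Y$ and $v$, the matrix $V$ is Haar distributed on $\mathrm O(p)$ subject to $Vo=v$. Given
$\widetilde Y$, the entries of $F$ are polynomials of degree at most $D$ in $V$.

The conditional law of $o$ given $\widetilde Y$ is invariant under sign changes of the coordinates.
To see this, note that $O$ would be uniform on $\mathrm O(k)$ and independent of $A$ if $Y_J$ were
standard Gaussian. The true law has a density with respect to that one which depends only on
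$Y_J^{\T}Y_J=O(A^{\T}A)O^{\T}$. This matrix is unchanged when columns of $O$ change sign.

Take $B=56D\log p$ in Lemma \ref{spread}. With $\gamma:=CD\log^3p/L\geq1/p$, we get
$\Prob[\|o\|_\infty^2>\gamma]\leq p^{-D-1}$. Call $\widetilde Y$ \emph{good} if the conditional
probability of this event is at most $p^{-D}$. By Markov's inequality $\widetilde Y$ is good with
probability at least $1-1/p$.

Until the last paragraph we condition on a good $\widetilde Y$, and primes denote conditionally
independent copies. For even $d\leq2D$, sign symmetry and Khintchine's inequality give
\begin{equation}\label{khin}
\E\langle o,o'\rangle^d\leq d^{d/2}\E\Bigl(\sum_mo_m^2o_m'^2\Bigr)^{d/2}
\leq d^{d/2}\E\|o\|_\infty^d\leq2(d\gamma)^{d/2}.
\end{equation}

\emph{Step 2: harmonic expansion.} We use standard facts on spherical harmonics \cite{ah}. Let
$\mathcal H_d$ be the space of those of degree $d$ in $p$ variables, and let $h_d$ be its dimension.
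Its reproducing kernel is $h_dG_d(\langle\cdot,\cdot\rangle)$, where $G_d$ is the Gegenbauer
polynomial with $G_d(1)=1$. If $f$ is a polynomial of degree at most $D'$ on $\mathrm O(p)$, then for
Haar distributed $V$ and fixed unit vectors $o,v$,
\begin{equation}\label{expand}
\E[f(V)\mid Vo=v]=\sum_{d\leq D'}h_d\int f(V)\,G_d(\langle Vo,v\rangle)\,dV.
\end{equation}
This is the harmonic expansion of the left-hand side as a function of $v$, and we only have to see
that it stops at $D'$. As $f$ varies, these functions form a finite-dimensional rotation invariant
space, hence a sum of spaces $\mathcal H_d$. Under planar rotations they vary as trigonometric
polynomials of degree at most $D'$ in the angle, because $f$ does. This excludes $\mathcal H_d$ for
$d>D'$, which contains $\re(v_1+\sqrt{-1}\,v_2)^d$.

Averaging over the independent vectors $o$ and $v$, define
\begin{equation*}
\Phi_d(V):=h_d\E\,G_d(\langle Vo,v\rangle),\qquad
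\Psi_d(V):=h_d\E\bigl[vv^{\T}G_d(\langle Vo,v\rangle)\bigr].
\end{equation*}
Then $\Phi_0=1$ and $\Psi_0=\I/p$, and both functions vanish for odd $d$. The Schur orthogonality
relation for $\mathcal H_d$ reads
\begin{equation*}
h_d\int G_d(\langle Vo,v\rangle)\,G_d(\langle Vo',v'\rangle)\,dV
=G_d(\langle o,o'\rangle)\,G_d(\langle v,v'\rangle).
\end{equation*}
Taking $L^2$ norms with respect to Haar measure, and Frobenius norms of matrices, we obtain
\begin{equation}\label{factor}
\begin{split}
\|\Phi_d\|_2^2&=\E\,G_d(\langle o,o'\rangle)\cdot h_d\E\,G_d(\langle v,v'\rangle),\\
\|\Psi_d\|_2^2&=\E\,G_d(\langle o,o'\rangle)\cdot
h_d\E\bigl[\langle v,v'\rangle^2G_d(\langle v,v'\rangle)\bigr].
\end{split}
\end{equation}

\emph{Step 3: the two factors.} A positive semidefinite kernel has nonnegative expectation at two
independent copies of a random point. The kernel $\langle o,o'\rangle^d$ is positive semidefinite, so
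it is a combination of the kernels $G_l(\langle o,o'\rangle)$, $l\leq d$, with nonnegative
coefficients. The leading coefficient of $G_d$ is $\prod_{l=0}^{d-1}\frac{p+2l-2}{p+l-2}\leq2^d$.
Hence
\begin{equation}\label{first}
\E\,G_d(\langle o,o'\rangle)\leq2^d\E\langle o,o'\rangle^d.
\end{equation}

For the second factors, let $\mathcal K_d$ be the reproducing kernel of the span of the Hermite
polynomials of total degree $d$, under the standard Gaussian measure on $\mathbb R^p$. We evaluate it
at $(\sqrt p\,v,\sqrt p\,v')$. An orthonormal basis of $\mathcal H_d$ extends to homogeneous harmonic
polynomials. These lie in that span and are orthogonal there, with squared norm
$p(p+2)\cdots(p+2d-2)\leq(2p)^d$. So $2^d\mathcal K_d-h_dG_d(\langle v,v'\rangle)$ is a positive
semidefinite kernel. It remains so after multiplication by $\langle v,v'\rangle^2$. By Mehler's
formula, for $0<t<1$,
\begin{equation*}
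\sum_{d\geq0}t^d\mathcal K_d=\mathcal M_t:=(1-t^2)^{-p/2}
\exp\Bigl(\frac{pt\langle v,v'\rangle-pt^2}{1-t^2}\Bigr).
\end{equation*}
All the numbers $\E\mathcal K_d$ and $\E[\langle v,v'\rangle^2\mathcal K_d]$ are nonnegative, and
$\langle v,v'\rangle^2\mathcal M_t\leq\mathcal M_t$. Thus both second factors in \eqref{factor} are
at most $2^dt^{-d}\E\mathcal M_t$.

Choose $t^2=1/(4L_*)$, and put $K=p/s\leq\sqrt p$ and $u=Kt/(1-t^2)\leq2/3$. The size $k'$ of the
intersection of the supports of $v$ and $v'$ is hypergeometric. Its convex moments are at most those
of a binomial variable with parameters $s$ and $1/K$ \cite[Theorem 4]{hoeffding}. Hence
\begin{equation*}
\E\exp\Bigl(\frac{pt\langle v,v'\rangle}{1-t^2}\Bigr)=\E(\cosh u)^{k'}
\leq\exp\Bigl(\frac sK(\cosh u-1)\Bigr)=\exp\Bigl(\frac{pt^2}2+\Bigo(pK^2t^4)\Bigr).
\end{equation*}
The remaining factor of $\mathcal M_t$ is $\exp(-pt^2/2+\Bigo(pt^4))$. Since $pK^2t^4=1/16$, we get
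$\E\mathcal M_t\leq C$. Together with \eqref{khin} and \eqref{first}, this shows that for even $d$
with $2\leq d\leq2D$,
\begin{equation}\label{small}
\max\bigl(\|\Phi_d\|_2,\|\Psi_d\|_2\bigr)\leq\tau^{d/4},\qquad\tau:=CD^2L_*\log^3p/L.
\end{equation}
By the hypothesis on $L$, we may assume that $D^8\tau$ is as small as we wish.

\emph{Step 4: estimation.} Let $f$ be an entry of $F$. Apply \eqref{expand} to $f^2$, and then use
H\"older's inequality, \eqref{hyper} and \eqref{small}:
\begin{align*}
\bigl|\E f^2-\|f\|_2^2\bigr|&\leq\sum_{d=2}^{2D}\|\Phi_d\|_{D+1}\,\|f\|_{2+2/D}^2\\
&\leq2\sqrt2\,(1+2/D)^{4D}\,\|f\|_2^2\sum_{d\geq2}(D^8\tau)^{d/4}\leq\tfrac12\|f\|_2^2.
\end{align*}
Summing over the entries gives $\|F\|_2^2\leq2\E\|F\|_F^2$. By \eqref{expand} and \eqref{small} once
more, and since $\tau\geq1/p$,
\begin{equation}\label{corr}
\E\langle F,vv^{\T}\rangle=\sum_{d\leq D}\int\langle F,\Psi_d\rangle\,dV
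\leq\bigl(p^{-1/2}+2\sqrt\tau\bigr)\|F\|_2\leq C\sqrt\tau\,\bigl(\E\|F\|_F^2\bigr)^{1/2}.
\end{equation}

Finally we remove the conditioning, assuming as we may that $\E\|F\|_F^2<\infty$. By the
Cauchy--Schwarz inequality, the values of $\widetilde Y$ that are not good contribute at most
$p^{-1/2}(\E\|F\|_F^2)^{1/2}$ to $\E\langle F,vv^{\T}\rangle$. So the outer inequality in
\eqref{corr} also holds unconditionally. Hence
$\E\|F-vv^{\T}\|_F^2=1+\E\|F\|_F^2-2\E\langle F,vv^{\T}\rangle\geq1-C\tau$.
\end{proof}

\begin{proof} {\bf (Theorem \ref{lower}(b))}
Let $m=\lceil C\log p\rceil$ and
\begin{equation*}
q(x):=\sum_{l\geq m/8}\binom ml(x^2/2)^l(1-x^2/2)^{m-l}.
\end{equation*}
We have $|q(x)|\leq(1+x^2)^m$ everywhere, and $0\leq q\leq1$ on $[-5/4,5/4]$. Hoeffding's inequality
gives $q\leq p^{-3}$ on $[-1/4,1/4]$ and $q\geq1-p^{-3}$ on $[3/4,5/4]$. Let
$\ell=\lfloor L_*/\log^9p\rfloor$. For $h\in\mathbb Z$ let $W_h$ be the set of indices in
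$\{1,\dots,\min(n,p)\}$ that lie in $(h,h+\ell]$. At most $2p$ of these sets are nonempty. Summing
over those, define the statistic
\begin{equation*}
F:=\frac1\ell\sum_hq(M_{W_h}/\kappa),
\end{equation*}
which has degree at most $12m$.

Since $\|M_W\|\leq p$ and $|\kappa|\geq1$, we always have $\|F\|_F\leq\exp(C\log^2p)$. Apply Lemma
\ref{kurtosis} to all $W_h$, with $t$ such a large multiple of $\log^2p$ that the exceptional event
contributes $o(1)$ to the risk. Outside that event, $M_W/\kappa=\alpha_W^2v_Wv_W^{\T}+o(1)$ in
operator norm, uniformly over these windows. Each summand of $F$ then has Frobenius norm at most $2$.
So the exceptional event of Lemma \ref{window}, used with $L=L_*/\log^{10}p$, also contributes $o(1)$.

In the remaining case there is a window $W^*$ of length $o(\ell)$ with $\alpha_{W^*}=1-o(1)$. There
are $\ell-o(\ell)$ values of $h$ with $W^*\subset W_h$, and each has summand $vv^{\T}+o(1)$ in
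Frobenius norm. Only $o(\ell)$ other sets $W_h$ meet $W^*$. All the rest have $\alpha_{W_h}=o(1)$,
and their summands have Frobenius norm at most $p^{-2}$. Hence $\|F-vv^{\T}\|_F=o(1)$.
\end{proof}

\begin{proof} {\bf (Theorem \ref{extremes})}
(a) We may assume $L\geq C$. Step 1 of the proof of Theorem \ref{lower}(a) applies with $D=1$ and any
fixed $v$. By \eqref{rep} and equivariance,
$\langle\widehat v(X),v\rangle=\pm\langle\widehat v(\widetilde Y),o\rangle$. Sign symmetry then gives
$\E\langle\widehat v,v\rangle^2=\E\sum_m\widehat v_m(\widetilde Y)^2o_m^2\leq\E\|o\|_\infty^2\leq2\gamma$.

(b) Let $P_W$ project onto the orthogonal complement of $v$ and the range of $\Pi_W$. This is a
uniformly random subspace of $v^\perp$ of dimension at least $p/2-1$. For a fixed unit vector $u$,
the event $\|P_Wu\|<c\sin\angle(u,v)$ therefore has probability at most $(Cc)^{p/2-1}\leq4^{-p}$.
There are at most $p^23^p$ pairs $(W,u)$. So, except with probability $p^2(3/4)^p$, they all satisfy
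\begin{equation*}
\|(\I-\Pi_W)u\|\geq\|P_Wu\|\geq c\sin\angle(u,v).
\end{equation*}
By Lemma \ref{window} with $L=cp$, the minimum of the left-hand side is at most $C\sqrt\eps$.

(c) Let $\Pi$ project onto the row space of $X$, and put
$\alpha=\|\Pi u_i\|^2=z_i^{\T}(n\Gamma)^{-1}z_i$. We have
$n\Gamma\succeq\Gamma':=\sum_j\min(1,\lambda_j)z_jz_j^{\T}$. By Bernstein's inequality, a fixed unit
vector $y$ satisfies $|y^{\T}\Gamma'y-r|\leq r/4$ except with probability $2e^{-cr}$. A $1/4$-net of
size $9^n$ then gives $\|\Gamma'-r\I\|\leq r/2$. Also $\|z_i\|^2\leq100n$ with probability at least
$0.99$. As $n/r$ is small, $\Prob[\alpha>1/10]\leq1/20$.

Let $\rho=\lambda_p/(p\lambda_1)$, and let $\mathcal C_v$ be the spherical cap of angular radius
$\arcsin\rho$ around $v$. For $u\in\mathcal C_v$, the law $\Prob_u$ arises from $\Prob_v$ by a planar
rotation $R$ with $\|R-\I\|_F\leq2\rho$. Written in an eigenbasis of $\Sigma$, the Kullback--Leibler
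divergence of $\Normal(0,R\Sigma R^{\T})$ from $\Normal(0,\Sigma)$ is
\begin{equation*}
\frac12\sum_{j\neq l}R_{jl}^2(\lambda_l/\lambda_j-1)\leq2\rho^2\lambda_1/\lambda_p\leq2/p^2.
\end{equation*}
By Pinsker's inequality, we change probabilities by at most $p^{-1/2}$ if we let $u_i$ be uniform on
$\mathcal C_v$ instead of equal to $v$. The resulting law is
$\Prob_0[\,\cdot\mid u_i\in\mathcal C_v]$, where $U$ is Haar distributed under $\Prob_0$.

The cap satisfies $\Prob_0[u_i\in\mathcal C_v]\geq c\rho^{p-1}/\sqrt p$, and it lies in a Euclidean
ball of radius $\rho$. Under $\Prob_0$ and given $(X,Y)$, the vector $u_i$ is uniform on a sphere of
radius $\sqrt{1-\alpha}$ and dimension $p-n-1$, centred at $\Pi u_i$. When $\alpha\leq1/10$, a ball
of radius $\rho$ covers at most the fraction $(\rho/\sqrt{0.9})^{p-n-1}$ of this sphere. Finally, for
fixed $X$, Hoeffding's inequality shows that at most the fraction $2e^{-p/8}$ of all $v\in\V_p$
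satisfy $|\langle\widehat v(X),v\rangle|\geq1/2$. Altogether,
\begin{equation*}
\Prob\bigl[|\langle\widehat v,v\rangle|\geq1/2\bigr]\leq p^{-1/2}+\frac1{20}
+C\sqrt p\,\rho^{-n}\,0.9^{-p/2}e^{-p/8}.
\end{equation*}
Since $\rho^{-n}\leq e^{cp}$ and $0.9^{-1/2}<e^{0.06}$, the right-hand side is at most $1/10$.
\end{proof}

\end{document}
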